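\documentclass[10pt]{article}
\usepackage[nohead,margin=1.0in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Lip}{\mathrm{Lip}}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Conditioning of Diffusion Transports:\\ An Exponential Gap to Bi-Lipschitz Normalizing Flows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Iske and Sch\"onlieb proved that bi-Lipschitz normalizing flows are $L^1$-universal by running the probability flow of a variance-preserving diffusion from a suitable approximation of the target. We show that this route can lose a factor exponential in the dimension, however the approximation is chosen. In every large dimension $n$ we construct a smooth density that one additive coupling layer, with bi-Lipschitz constant independent of $n$, maps exactly to the standard Gaussian. Every probability flow transport with $L^1$ error at most $1/2$ on the target side and on the latent side has an inverse with Lipschitz constant at least $e^{cn}$. The initial law, the stopping time and the horizon are arbitrary, and the order $e^{\Theta(n)}$ is attained. Under a mild condition on the horizon, a smaller Lipschitz constant forces the generated law to be almost singular to the target. The proof places a capacity-achieving spherical code in the image of a Lipschitz map and shows that the probability flow has to switch abruptly between its codewords.
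\end{abstract}

\section{Introduction}

A normalizing flow generates data by applying an invertible map to Gaussian noise. Lipschitz bounds on the map and on its inverse make sampling and encoding stable, and they are built into architectures such as invertible residual networks~\cite{Behrmann}. It is therefore natural to ask which densities can be reached within a given Lipschitz budget, and by which constructions.

Iske and Sch\"onlieb~\cite{IS} approach this question through score-based diffusion~\cite{Song}. Given a target, they choose a nearby density with a regular score and run the probability flow ODE of the variance-preserving (VP) diffusion from it. The resulting maps are bi-Lipschitz, and their Gaussian pullbacks are dense in $L^1$ \cite[Corollary~9]{IS}. Their Lipschitz constants are not controlled, and approximation rates that track them are posed as an open direction.

The natural quantitative form of this theorem would say that VP transports are competitive: if some well-conditioned flow generates the target, then a reasonably conditioned VP transport approximates it. The freedom to choose the initial density makes this plausible. Consider two unit Gaussians on the line at distance $r$. The exact generator has Lipschitz constant $e^{\Theta(r^2)}$, but spreading mass $\varepsilon$ over the valley between the modes makes the constant polynomial in $r$ and $1/\varepsilon$. A lower bound for the method has to survive every such repair.

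\textbf{Contribution:} We prove that VP transports are not competitive. Our target is generated exactly by one additive coupling layer with absolute bi-Lipschitz constant. Among all VP transports that approximate it to a fixed small accuracy, from any initial law, the best bi-Lipschitz constant is $e^{\Theta(n)}$. Hence no quantitative version of \cite[Corollary~9]{IS} can be polynomial in the dimension, even on targets that bi-Lipschitz flows represent without error.

\textbf{Organization:} Section~\ref{sec:setting} defines the transports under study, reviews earlier work and lists our contributions. Section~\ref{sec:main} states the results. Section~\ref{sec:connection} draws consequences for score regularity and residual networks. The proofs are in Appendices~\ref{app:proofs} and~\ref{app:aux}.

\section{Motivation, Setting and Contributions}\label{sec:setting}

Let $p_Z$ be the standard Gaussian density on $\R^n=\R^k\times\R^{n-k}$. For a smooth $h:\R^k\to\R^{n-k}$, the additive coupling layer~\cite{Dinh} and its target are
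\begin{equation}\label{eq:coupling}
F(x',x'')=(x',x''-h(x')),\qquad p_H=(F^{-1})_\#p_Z=p_Z\circ F .
\end{equation}
The map $F$ preserves volume, and both $F$ and $F^{-1}$ are $(1+\Lip(h))$-Lipschitz.

\subsection{Variance-Preserving Transports}

Let $q$ be any probability measure with $M_2(q):=\int\|x\|^2\,\d q<\infty$. Put $a(t)=e^{-t/2}$ and $\sigma^2(t)=1-e^{-t}$, and let $q_t$ be the law of $X_t=a(t)X_0+\sigma(t)Z$ for independent $X_0\sim q$ and $Z\sim p_Z$. The probability flow ODE is
\begin{equation}\label{eq:flow}
\frac{\d x}{\d t}=-\frac12x-\frac12\nabla\log q_t(x).
\end{equation}
For $0<\delta<T<\infty$ its solution map $\varphi^q_{\delta\to T}$ is a diffeomorphism that carries $q_\delta$ to $q_T$ (Lemma~\ref{lem:flow}). We also admit $\delta=0$ whenever the inverse maps converge pointwise to a homeomorphism as $\delta\downarrow0$. This holds for the Gaussian convolutions used in~\cite{IS}.

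We call any such $\varphi=\varphi^q_{\delta\to T}$ a \emph{VP transport}. It generates the law $\nu_\varphi:=(\varphi^{-1})_\#p_Z$. We say that it is \emph{$\varepsilon$-accurate} if
\begin{equation}\label{eq:accurate}
\|p_H-\nu_\varphi\|_{L^1}\le\varepsilon\qquad\text{and}\qquad\|q_T-p_Z\|_{L^1}\le\varepsilon .
\end{equation}
These are the target-side and latent-side guarantees of \cite[Corollary~7]{IS}. The transports built in the proof of \cite[Corollary~9]{IS} satisfy both.

\subsection{The Probability Flow as a Decoder}

Fix $A\ge1$, put $R=A\sqrt n$, and substitute
\begin{equation}\label{eq:scaling}
y=\frac{x}{a(t)R},\qquad s=\frac{\sigma(t)}{a(t)A}.
\end{equation}
Then $X_t$ becomes $Y_s=X+sW$, where $X=X_0/R$ and $W=Z/\sqrt n\sim\mathcal N(0,I_n/n)$. Write $Q$ for the law of $X$ and $Q_s$ for the density of $Y_s$. Since $\nabla\log q_t(x)=-\E[Z\mid X_t=x]/\sigma(t)$ and $\d s/\d t=1/(2Aa\sigma)$, equation~\eqref{eq:flow} becomes
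\begin{equation}\label{eq:heat}
\frac{\d y_s}{\d s}=\E[W\mid Y_s=y_s].
\end{equation}
This flow has marginals $Q_s$. Its \emph{decoder} is the map $D(y_1):=\lim_{s\downarrow0}y_s$.

\textbf{Notation.} We write $\|\cdot\|$ for Euclidean and operator norms, $B(x,r)$ for closed balls and $P_V$ for the orthogonal projection onto $V$. Densities are identified with measures. For general measures, $\|\cdot\|_{L^1}$ is the total variation norm, so mutually singular laws are at distance $2$.

\subsection{Related Literature}

\textbf{Limits of Lipschitz Generators.} Lower bounds for Lipschitz and bi-Lipschitz generators are proved in~\cite{Cornish,Verine,Salmona}. They rest on properties of the target, such as its topology, a concentration of mass or a separation of modes. They therefore constrain all maps alike and cannot distinguish the probability flow from a coupling layer.

\textbf{Transport Along the Heat Flow.} For $\delta=0$ and $T\to\infty$, the inverse VP transport is the map of Kim and Milman~\cite{KM}. Upper bounds on its Lipschitz constant are known for many targets~\cite{MS,FMS,BP,Steph}. For log-Lipschitz perturbations of a Gaussian the exponential order of these bounds is sharp, by a one-dimensional example that again obstructs every transport~\cite{FMS,BP}. Gao, Li, Shi and Zhou~\cite{GLSZ} show that the Gr\"onwall bound can be exponentially large for Gaussian mixtures, and point out that this is not an approximation lower bound.

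\textbf{Codes and Phase Transitions.} Random spherical codes and their analysis by spherical caps go back to Shannon~\cite{Shannon59}. The abrupt transition in denoising such point clouds appears in the collapse phenomenon of~\cite{BBBM} and in the query lower bounds of Xun and Price~\cite{XP}. Closest to our argument, Gao and Jiao~\cite{GJ} construct codebooks for which most probability flow trajectories meet a score Jacobian of norm at least $cn$. They also control trajectories for arbitrary data by averaging the posterior law of the noise, a device that we use too. Their lower bounds concern the score of a specified law. Ours concerns the end-to-end map of every law that overlaps the target. Distributions that are easy to sample but computationally hard for diffusions are studied in~\cite{Ghio,MV}, on the basis of spin glass predictions or hardness conjectures. The idea that a continuous map can behave like a code is Shannon's twisted modulation~\cite{Shannon49}, and Gaussian random maps were used in this role by Fyodorov~\cite{Fyodorov}.

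We know of no earlier lower bound that separates the whole family of accurate VP transports from general bi-Lipschitz flows.

\subsection{Our Contributions}

\begin{itemize}
\item \textbf{An obstruction that added mass cannot remove.} Theorem~\ref{thm:code} shows that the decoder is exponentially ill-conditioned as soon as $Q$ gives enough mass to the neighbourhoods of a well-spread code. The rest of $Q$ is unrestricted.
\item \textbf{A code inside one coupling layer.} Lemma~\ref{lem:layer} realizes such a code by a layer~\eqref{eq:coupling} with dimension-free Lipschitz constant.
\item \textbf{An exponential separation of the right order.} Theorem~\ref{thm:main} gives the lower bound for all accurate VP transports, and Theorem~\ref{thm:upper} matches it up to the constant in the exponent. Table~\ref{tab:summary} collects the outcome.
\end{itemize}

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
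\toprule
Transport family & Accuracy & Smallest bi-Lipschitz constant\\
\midrule
One additive coupling layer & exact & $O(1)$\\
Residual flows of bounded depth & exact & $O(1)$\\
VP transports, any $q,\delta,T$ & any $\varepsilon\in[e^{-n},1/2]$ in \eqref{eq:accurate} & $e^{\Theta(n)}$\\
\bottomrule
\end{tabular}
\caption{The cost of generating the target of Theorem~\ref{thm:main}.}\label{tab:summary}
\end{table}

\section{Main Results}\label{sec:main}

We first give a general criterion, then construct a target to which it applies. Call a family of unit vectors $v_1,\dots,v_N\in\R^n$ \emph{$\zeta$-spread} if
\begin{equation}\label{eq:S}\tag{S}
\#\{i:|\ip{v_i}{\theta}|\ge r\}\le e^{\zeta n}\bigl(2(1-r^2)\bigr)^{n/2}
\qquad\text{for all }\|\theta\|=1,\ 0\le r\le 1/\sqrt2 .
\end{equation}
To exponential order, these are the cap counts of $2^{n/2}$ random points. This is the size of a capacity-achieving code for the channel $X\mapsto Y_1$. Property~\eqref{eq:S} passes to subfamilies, and the case $r=0$ gives $N\le e^{\zeta n}2^{n/2}$.

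\begin{theorem}\label{thm:code}
There are absolute constants $\zeta_0\in(0,1)$, $c_0>0$ and $n_0$ with the following property. Let $n\ge n_0$, and let $Q$ be a probability measure on $\R^n$ with finite second moment whose decoder $D$ is defined everywhere. Suppose that
\begin{itemize}
\item[(i)] $v_1,\dots,v_N$ is $\zeta_0$-spread and $N\ge e^{-\zeta_0n}2^{n/2}$,
\item[(ii)] $Q(B(v_i,\zeta_0))\ge e^{-\zeta_0n}2^{-n/2}$ for every $i$.
\end{itemize}
Then $\Lip(D)\ge e^{c_0n}$.
\end{theorem}

Assumption (ii) is only a lower bound, and it can be met with an exponentially small part of the mass. All remaining mass may be spent on filling valleys.

The reason this does not help is a count. Consider observations $y$ that are slightly better aligned with a pair of codewords than chance would allow. Let the excess be such that noise alone produces it with probability $e^{-\mu n}$, for a small constant $\mu$. We show that this probability bound holds for every input that is far from both codewords. An input at the nearer codeword only needs the noise to account for the other one, so the code gives these observations probability at least about $e^{-\mu n/2}$. Hence the code dominates the posterior there, whatever else $Q$ contains, and the flow ends near one of the two codewords. Along a segment of such observations, the decoder has to pass from one to the other within an exponentially short set of parameters.

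The next lemma shows that a well-conditioned flow can produce such a code.

\begin{lemma}\label{lem:layer}
Let $\zeta\in(0,1)$, $A=10/\zeta$ and $R=A\sqrt n$. There are $C,c_1>0$, depending only on $\zeta$, such that for all large $n$ there exist $k<n$, a map $h\in C_c^\infty(\R^k;\R^{n-k})$ and a $\zeta$-spread family $v_1,\dots,v_N$ with the following properties.
\begin{itemize}
\item[(i)] $\Lip(h)\le C$ and $\sup\|h\|\le C\sqrt n$.
\item[(ii)] For $X_0\sim p_H$ there is an index $\iota=\iota(X_0)\in\{0,\dots,N\}$ with $\PP(\iota=0)\le e^{-c_1n}$ and $\PP(\iota=i)\le2^{-n/2}$ for $i\ge1$, such that $\|X_0/R-v_\iota\|\le\zeta$ whenever $\iota\ge1$.
\end{itemize}
\end{lemma}

Together, the criterion and the construction give our main result.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for all large $n$ there is a smooth coupling layer~\eqref{eq:coupling}, with $\Lip(h)\le C$ and $\sup\|h\|\le C\sqrt n$, whose target $p_H$ has the following properties. Let $\varphi=\varphi^q_{\delta\to T}$ be any VP transport.
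\begin{itemize}
\item[I] If $\varphi$ is $\frac12$-accurate, then $\Lip(\varphi^{-1})>e^{cn}$.
\item[II] Suppose that $\Lip(\varphi^{-1})\le e^{cn}$ and
\begin{equation}\label{eq:H}\tag{H}
e^{-(T-\delta)}\bigl(n+M_2(q)\bigr)\le cn .
\end{equation}
Then there is a compact set $S$ with $p_H(S)\ge1-e^{-cn}$ and $\nu_\varphi\{x:\mathrm{dist}(x,S)\le\sqrt n\}\le e^{-cn}$. In particular,
\[
\|p_H-\nu_\varphi\|_{L^1}\ge2-4e^{-cn},\qquad D_{\mathrm{KL}}(p_H\,\|\,\nu_\varphi)\ge cn/2,\qquad W_1(p_H,\nu_\varphi)\ge\sqrt n/2 .
\]
\end{itemize}
\end{theorem}

Part I has no hypothesis beyond accuracy. Condition~\eqref{eq:H} in Part II asks that the diffusion run until the signal-to-noise ratio is below a fixed constant. For comparison, the analysis in~\cite{IS} takes $T$ so large that $e^{-T}(n+M_2(q))$ tends to zero. Part II also shows that passing to Wasserstein accuracy does not remove the obstruction.

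The exponential order cannot be increased for this target.

\begin{theorem}\label{thm:upper}
Let $p_H$ be the target of Theorem~\ref{thm:main}. There is an absolute constant $C'$ such that for every $\varepsilon\in(0,1]$ some $\varepsilon$-accurate VP transport satisfies~\eqref{eq:H} and
\[
\Lip(\varphi)\le C'n/\varepsilon,\qquad\Lip(\varphi^{-1})\le e^{C'n}\varepsilon^{-C'} .
\]
\end{theorem}

This bound follows from an estimate of Brigati and Pedrotti~\cite{BP}, applied after mixing a wide Gaussian into the target.

\section{Connection to Score Regularity and Residual Flows}\label{sec:connection}

In~\cite{IS}, regularity of a transport is derived from regularity of the score. The quantity that controls the inverse map is
\[
L_+(t):=\sup_{x}\max\bigl\{0,\lambda_{\max}\bigl(I_n+\nabla^2\log q_t(x)\bigr)\bigr\}.
\]
It is at most $1+L(t)$ in the notation of~\cite{IS}. Theorem~\ref{thm:main} and Lemma~\ref{lem:flow}(iii) show that no choice of approximant makes it small.

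\begin{corollary}
For the target of Theorem~\ref{thm:main}, every $\frac12$-accurate VP transport has $\int_\delta^TL_+(t)\,\d t\ge2cn$.
\end{corollary}

Theorem~\ref{thm:main} bounds the map itself, so a finer argument than Gr\"onwall's inequality would not avoid the loss. Nor does the loss come from using an ODE or a residual architecture. The layer $F$ is the time-one map of the divergence-free, $C$-Lipschitz field $x\mapsto-(0,h(x'))$. For $K=\lceil2C\rceil$ it is also the $K$-fold composition of the block $x\mapsto x-(0,h(x'))/K$, whose residual part is $\frac12$-Lipschitz. The cost comes from following the path of Gaussian convolutions with the velocity~\eqref{eq:flow}.

\section{Conclusion}

VP transports and general bi-Lipschitz flows approximate the same densities, but at very different cost. A target that one coupling layer generates with bounded distortion can require distortion $e^{\Theta(n)}$ from every accurate VP transport.

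Our results concern global Lipschitz constants and exact scores, which is the setting of the universality theorem in~\cite{IS}. They do not say that a typical seed is exponentially sensitive. They also do not cover learned fields that are not the score of any diffusion, or transports that are inaccurate on the latent side and violate~\eqref{eq:H}. The constants are absolute but far from practical size. It would be interesting to know whether the separation persists for targets generated by maps with bi-Lipschitz constant close to $1$.

\appendix
\numberwithin{equation}{section}

\section{Proofs of Section~\ref{sec:main}}\label{app:proofs}

We use Gaussian concentration, volume bounds for nets and the Sudakov--Fernique inequality in their standard forms~\cite{Vershynin}. Three elementary lemmas are deferred to Appendix~\ref{app:aux}.

\subsection{Proof of Theorem~\ref{thm:code}}

\begin{proof}
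Let $\eta>0$ be a sufficiently small absolute constant, and put $\mu=\eta^3$ and $c_0=\mu/7$. Constants in $O(\cdot)$ are absolute and do not depend on $\eta$. If the theorem fails for this $c_0$, there is a sequence of counterexamples in which $n\to\infty$ and $\zeta_0$ is replaced by $\zeta\to0$. We work along this sequence. All $o(\cdot)$ terms are uniform in the remaining variables, and we take $n$ so large that the $o(1)$ terms are below $\mu^2$.

Define the \emph{depth} of the codeword $v_i$ at $y\ne0$ by
\begin{equation}\label{eq:depth}
d_i(y):=\sqrt2\,\frac{\ip y{v_i}}{\|y\|}-1 .
\end{equation}
We say that a pair $(i,j)$ \emph{competes} at $y$ if
\begin{equation}\label{eq:compete}
\bigl|\|y\|^2-2\bigr|\le\eta,\quad\bigl|\ip{v_i}{v_j}-\tfrac12\bigr|\le\eta,\quad\max\{|d_i(y)|,|d_j(y)|\}\le\tfrac{\eta^2}4,\quad d_i(y)+d_j(y)\ge0.8\mu .
\end{equation}

\emph{Step 1: Noise rarely explains deep codewords.}
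Let $\theta_X=X/\|X\|$, or a fixed unit vector if $X=0$, and put $w_i=\ip W{v_i}$. For $s\in(0,1]$ consider the events
\begin{align*}
\mathcal T&=\bigl\{\,|\|W\|-1|\le\eta,\ |\ip W{\theta_X}|\le\eta\,\bigr\},\\
\mathcal B^1_s&=\mathcal T\cap\{\text{some $i$ has $d_i(Y_s)\ge0.8\mu$ and $w_i>3\eta$}\},\\
\mathcal B^2_s&=\mathcal T\cap\{\text{some pair $(i,j)$ competes at $Y_s$ and has $w_i+w_j>3/4$}\}.
\end{align*}
The last definition applies for $s\ge1-\eta$. For smaller $s$ we set $\mathcal B^2_s=\emptyset$. We claim that $\mathcal B_s=\mathcal T^c\cup\mathcal B^1_s\cup\mathcal B^2_s$ satisfies
\begin{equation}\label{eq:bad}
\PP(\mathcal B_s)\le e^{-0.8\mu n+o(n)} .
\end{equation}
We prove this conditionally on an arbitrary value of $X$. Gaussian concentration gives $\PP(\mathcal T^c)\le e^{-\eta^2n/4}\le e^{-\mu n}$.

For $|\alpha|\le\eta^2/2$ let $E_i(\alpha)=\mathcal T\cap\{d_i(Y_s)\ge\alpha,\ w_i>3\eta\}$. Given $\ip W{\theta_X}$ and $\|W\|$, the direction $\omega$ of the component of $W$ orthogonal to $\theta_X$ is uniform. On $\mathcal T$, the inequality $w_i>3\eta$ forces $\ip\omega{v_i}\ge\eta$. Lemma~\ref{lem:count} with $V=\R\theta_X$ therefore yields
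\begin{equation}\label{eq:single}
\sum_i\PP(E_i(\alpha))\le e^{-\alpha n+o(n)} .
\end{equation}
The choice $\alpha=0.8\mu$ bounds $\PP(\mathcal B^1_s)$.

Now suppose that $\mathcal B^2_s$ occurs, and label the pair so that $w_i\le w_j$. Then $\|X\|\le3$, so $\ip XW=O(\eta)$. By~\eqref{eq:compete},
\[
\|X\|=1+O(\eta),\qquad\ip X{v_i}=1-w_i+O(\eta),\qquad\ip X{v_j}=1-w_j+O(\eta).
\]
If $w_i\le1/50$, then $\|X-v_i\|\le1/5+O(\eta)$, and hence $\ip X{v_j}\ge3/10-O(\eta)$. This gives $w_i+w_j\le0.72+O(\eta)$, which is impossible. Thus $1/50<w_i\le1+\eta$, and the Gram determinant of $X,v_i$ is $w_i(2-w_i)+O(\eta)\ge1/30$. Let $V_i=\mathrm{span}(\theta_X,v_i)$. Comparing inner products with $X$ and with $v_i$ shows that
\[
P_{V_i}W=\frac{v_i-(1-w_i)X}{2-w_i}+O(\eta).
\]
Consequently,
\[
\ip{W-P_{V_i}W}{v_j}=w_j-\frac{\frac12-(1-w_i)(1-w_j)}{2-w_i}+O(\eta)=\frac{\frac12+w_j-w_i}{2-w_i}+O(\eta)\ge\frac15 .
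\]
So the direction $\omega_i$ of $W-P_{V_i}W$ satisfies $\ip{\omega_i}{v_j}\ge\eta$.

Choose $\alpha\in\frac1n\mathbb Z$ with $\alpha\le d_i(Y_s)<\alpha+\frac1n$, and put $\alpha'=0.8\mu-\alpha-\frac1n$. Then $|\alpha|,|\alpha'|\le\eta^2/2$, and both $E_i(\alpha)$ and
\[
E_i'(\alpha')=\{\text{some $j$ has $d_j(Y_s)\ge\alpha'$ and $\ip{\omega_i}{v_j}\ge\eta$}\}
\]
occur. For fixed $i$ and $\alpha$, the event $E_i(\alpha)$ is determined by $P_{V_i}W$ and $\|W\|$. Given these, $\omega_i$ is uniform on the unit sphere of $V_i^\perp$, so Lemma~\ref{lem:count} bounds the conditional probability of $E'_i(\alpha')$ by $e^{-\alpha'n+o(n)}$. Summing over $i$ by~\eqref{eq:single}, and then over the $O(n)$ values of $\alpha$, gives $\PP(\mathcal B_s^2)\le e^{-0.8\mu n+o(n)}$. This proves~\eqref{eq:bad}.

\emph{Step 2: Regular trajectories.}
Conditioning on $Y_s=y$ is defined for every $y$ by Bayes' formula. Put
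\[
\mathcal E_s(y)=\E\bigl[(1+\|W\|)\mathbf 1_{\mathcal B_s}\mid Y_s=y\bigr].
\]
Splitting at $\|W\|=2$ and using~\eqref{eq:bad} gives $\int\mathcal E_s\,Q_s\le e^{-0.8\mu n+o(n)}$. Call $y_1$ \emph{regular} if its trajectory satisfies $\int_0^1\mathcal E_s(y_s)\,\d s\le1/n$. Since the flow has marginals $Q_s$, Markov's inequality gives
\begin{equation}\label{eq:irregular}
Q_1(\text{irregular points})\le e^{-0.8\mu n+o(n)} .
\end{equation}
Abbreviate $\mathcal E=\mathcal E_s(y_s)$. Split the expectation in~\eqref{eq:heat} according to $\mathcal B_s$, and note that $\ip{Y_s}W=\ip XW+s\|W\|^2$. As long as $\frac12\le\|y_s\|\le2$, we obtain
\begin{align}
\Bigl\|\frac{\d y_s}{\d s}\Bigr\|\le2+\mathcal E,\qquad\frac{\d}{\d s}\|y_s\|^2&=2s+O(\eta+\mathcal E),\label{eq:radial}\\
\frac{\d}{\d s}\ip{y_s}{v_i}&\le3\eta+\mathcal E&&\text{if }d_i(y_s)\ge0.8\mu,\label{eq:one}\\
\frac{\d}{\d s}\ip{y_s}{v_i+v_j}&\le\tfrac34+2\mathcal E&&\text{if $s\ge1-\eta$ and $(i,j)$ competes at $y_s$}.\label{eq:two}
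\end{align}

\emph{Step 3: Regular trajectories end near a codeword.}
Let $y_1$ be regular with $|\|y_1\|^2-2|\le5\mu$. By~\eqref{eq:radial} and continuity,
\begin{equation}\label{eq:norm}
\|y_s\|^2=1+s^2+O(\eta)\qquad\text{for all }s\in(0,1].
\end{equation}
In particular, \eqref{eq:radial}--\eqref{eq:two} apply along the whole trajectory. We prove two statements.
\begin{itemize}
\item[(a)] If $d_i(y_{s_1})\ge0.9\mu$ for some $s_1\in[1-\eta,1]$, then $\|D(y_1)-v_i\|\le1/4$.
\item[(b)] If $|\ip{v_i}{v_j}-\frac12|\le\eta$, $\max\{|d_i(y_1)|,|d_j(y_1)|\}\le2\mu$ and $d_i(y_1)+d_j(y_1)\ge0.9\mu$, then $D(y_1)$ is within distance $1/4$ of $v_i$ or of $v_j$.
\end{itemize}

For (a), let
\[
\Psi(s)=\|y_s\|\bigl(d_i(y_s)-0.8\mu\bigr)=\sqrt2\ip{y_s}{v_i}-(1+0.8\mu)\|y_s\|,
\]
so that $\Psi(s_1)\ge0.1\mu$. For $s\le s_1$, integrating~\eqref{eq:radial} gives $\|y_{s_1}\|^2-\|y_s\|^2\ge0.9(s_1-s)-o(1)$. By~\eqref{eq:norm}, this implies $\|y_{s_1}\|-\|y_s\|\ge0.3(s_1-s)-o(1)$. If $\Psi\ge0$ on $[s,s_1]$, then~\eqref{eq:one} yields
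\[
\Psi(s)\ge0.1\mu+(0.3-3\sqrt2\,\eta)(s_1-s)-o(1)>0 .
\]
Hence $\Psi$ has no zero in $(0,s_1]$, and~\eqref{eq:one} holds throughout this interval. It follows that
\[
\ip{D(y_1)}{v_i}\ge\ip{y_{s_1}}{v_i}-3\eta-o(1)\ge1-O(\eta).
\]
Since $\|D(y_1)\|^2=1+O(\eta)$ by~\eqref{eq:norm}, we get $\|D(y_1)-v_i\|^2=O(\eta)$.

For (b), note that $\|y_s-y_1\|\le13\mu$ on $[1-6\mu,1]$. As $\mu=\eta^3$, the first three conditions in~\eqref{eq:compete} hold on this interval. The fourth says that
\[
\Phi(s)=\sqrt2\ip{y_s}{v_i+v_j}-(2+0.8\mu)\|y_s\|
\]
is nonnegative. Wherever it is, \eqref{eq:radial} and~\eqref{eq:two} give
\[
\Phi'(s)\le\tfrac34\sqrt2-\sqrt2+O(\eta+\mathcal E)\le-\tfrac13+O(\mathcal E).
\]
Since $\Phi(1)\ge0.1\mu$ and $y_1$ is regular, $\Phi$ stays positive on the interval and $\Phi(1-6\mu)\ge2\mu$. At $s_1=1-6\mu$ we have $\|y_{s_1}\|\le3/2$, so $d_i(y_{s_1})+d_j(y_{s_1})\ge2\mu$. Thus (a) applies to $i$ or to $j$.

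\emph{Step 4: Many directions see two codewords.}
Put $\xi=\sqrt\zeta+n^{-1/2}$. For a unit vector $\theta$, let
\[
\mathcal I(\theta)=\bigl\{i:\ip{v_i}\theta\ge\sqrt{1/2-\xi}\bigr\}.
\]
By~\eqref{eq:S}, $\#\mathcal I(\theta)\le e^{\zeta n}(1+2\xi)^{n/2}=e^{o(n)}$. By assumption (i) and Lemma~\ref{lem:cap}, the average of $\#\mathcal I$ over the sphere is at least
\[
e^{-\zeta n}(1+2\xi)^{n/2}/(2n)\ge10e^{\zeta n}.
\]
Hence $\Theta=\{\theta:\#\mathcal I(\theta)\ge5e^{\zeta n}\}$ has normalized surface measure $e^{-o(n)}$.

Fix $\theta\in\Theta$. Discard from $\mathcal I(\theta)$ the at most $e^{\zeta n}$ indices whose inner product with $\theta$ is at least $1/\sqrt2$, and let $i$ be the smallest remaining index. Let $\theta'$ be the direction of $v_i-\ip{v_i}\theta\theta$. If $j\in\mathcal I(\theta)$ and $\pm\ip{v_j}{\theta'}\ge\sqrt\xi$, then $v_j$ has inner product at least $1/\sqrt2$ with the unit vector $\sqrt{1-2\xi}\,\theta\pm\sqrt{2\xi}\,\theta'$. There are at most $2e^{\zeta n}$ such indices. Discard these too, and let $j$ be the smallest index left. This defines measurable functions $i(\theta),j(\theta)$ with
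\[
\ip{v_i}\theta=\tfrac1{\sqrt2}+o(1),\qquad\ip{v_j}\theta=\tfrac1{\sqrt2}+o(1),\qquad\ip{v_i}{v_j}=\tfrac12+o(1).
\]

\emph{Step 5: A random segment.}
Let $y^*$ be uniform on $\{r\theta:\theta\in\Theta,\ \sqrt2(1-\frac1n)\le r\le\sqrt2\}$. By Stirling's formula, this set has volume $e^{-o(n)}(4\pi e/n)^{n/2}$. With $i,j$ attached to the direction of $y^*$, put
\[
y^\lambda=y^*+2\mu\bigl((1-\lambda)v_i+\lambda v_j\bigr),\qquad\lambda\in[0,1].
\]
Up to errors $O(\mu^2)$, we have $\|y^\lambda\|^2=2+4\mu$, $\ip{y^\lambda}{v_i}=1+(2-\lambda)\mu$ and $\ip{y^\lambda}{v_j}=1+(1+\lambda)\mu$. Therefore
\begin{gather}
d_i(y^\lambda)=(1-\lambda)\mu+O(\mu^2),\qquad d_j(y^\lambda)=\lambda\mu+O(\mu^2),\label{eq:segment}\\
\min\bigl\{\|y^\lambda-v_i\|^2,\|y^\lambda-v_j\|^2\bigr\}\le1+\mu+O(\mu^2).\label{eq:near}
\end{gather}

Fix $\lambda$. The map $y^*\mapsto y^\lambda$ is a translation on each set where $(i,j)$ is constant. By~\eqref{eq:segment}, a preimage of a point $y$ is determined by two indices of depth at least $-O(\mu^2)$ at $y$. By~\eqref{eq:S}, there are at most $e^{O(\mu^2)n}$ such pairs. So $y^\lambda$ has density at most
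\[
e^{O(\mu^2)n}\bigl(n/(4\pi e)\bigr)^{n/2}.
\]
At every possible value $y$ of $y^\lambda$, assumption (ii) and~\eqref{eq:near} give
\[
Q_1(y)\ge e^{-\zeta n}2^{-n/2}\Bigl(\frac n{2\pi}\Bigr)^{n/2}e^{-\frac n2(1+\mu+O(\mu^2))}\ge e^{-\mu n/2-O(\mu^2)n}\Bigl(\frac n{4\pi e}\Bigr)^{n/2}.
\]
Thus the law of $y^\lambda$ is at most $e^{0.6\mu n}Q_1$. By~\eqref{eq:irregular}, $y^\lambda$ is irregular with probability at most $\rho:=e^{-\mu n/6}$.

\emph{Step 6: Conclusion.}
By Fubini's theorem and Markov's inequality, there is a value of $y^*$ for which $y^0$ and $y^1$ are regular and the irregular parameters $\lambda$ have measure at most $2\rho$. Fix it, and let $\psi(\lambda)=\|D(y^\lambda)-v_i\|$. Then $\Lip(\psi)\le\Lip(D)$.

Recall that $\|v_i-v_j\|=1+o(1)$. By~\eqref{eq:segment} and (a), $\psi(0)\le1/4$ and $\psi(1)\ge2/3$. By (b), $\psi(\lambda)\notin(1/4,2/3)$ at every regular parameter. So $\psi$ maps the irregular parameters onto a set that contains $(1/4,2/3)$, and $5/12\le2\rho\,\Lip(D)$. For large $n$ this gives $\Lip(D)\ge e^{\mu n/7}$, contrary to the choice of the sequence.
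\end{proof}

\subsection{Proof of Lemma~\ref{lem:layer}}

\begin{proof}
Put $\beta=\zeta/10=1/A$ and $J=\lceil\beta^{-1}(1+\log(3/\beta))\rceil$, and define $\ell>0$ by $e^{-\ell^2/2}=\beta/J$. Choose $\kappa\in(0,1/4)$ with $(5(1+\ell)/\beta)^{2\kappa}\le e^\beta$. For large $n$ let
\[
k=\lceil\kappa n\rceil\le2\kappa n,\qquad m=n-k,\qquad\Omega=2^{n/(2k)}\in[1,2^{1/(2\kappa)}].
\]
Each of $2^k$, $(5/\beta)^k$ and $(1+2\ell/\beta)^k$ is then at most $e^{\beta n}$.

Let $u_1,\dots,u_N$ be a maximal $\beta$-separated subset of $B(0,2\Omega)\subset\R^k$. Comparing volumes gives $N\le(5\Omega/\beta)^k\le e^{\beta n}2^{n/2}$. Likewise, a ball of radius $\ell$ contains at most $e^{\beta n}$ of these points. We can therefore colour them greedily with at most $e^{\beta n}$ colours so that points of equal colour are more than $\ell$ apart.

Let $f:\R^k\to\R^m$ have independent coordinates, each a smooth centred Gaussian field with covariance $m^{-1}e^{-\|u-u'\|^2/2}$. Fix a smooth $2$-Lipschitz function $\chi:\R^k\to[0,1]$ that equals $1$ on $B(0,2)$ and vanishes outside $B(0,3)$. Set
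\[
h(x')=R\,\chi\Bigl(\frac{x'}{\sqrt k}\Bigr)f\Bigl(\frac{\Omega x'}{\sqrt k}\Bigr),\qquad v_i=\Bigl(0,\frac{f(u_i)}{\|f(u_i)\|}\Bigr).
\]
We show that (i) holds with probability at least $3/4$, and that~\eqref{eq:S} and (ii) hold with probability tending to $1$.

\emph{Step 1: Property (i).}
Consider the Gaussian processes $\ip w{f(u)}$ and $\ip w{\nabla f(u)\theta}$, indexed by $\|u\|\le3\Omega$ and unit vectors $\theta\in\R^k$, $w\in\R^m$. A coordinate of $f$ and its first and second derivatives along unit vectors have variance at most $3/m$. So the increments of both processes have variance at most
\[
\frac9m\bigl(\|u-u'\|^2+\|\theta-\theta'\|^2+\|w-w'\|^2\bigr).
\]
By the Sudakov--Fernique inequality, each expected supremum is at most $3m^{-1/2}(3\Omega\sqrt k+\sqrt k+\sqrt m)\le15\Omega$. With probability at least $3/4$, both $\|f\|$ and $\|\nabla f\|$ are therefore at most $120\Omega$ on $B(0,3\Omega)$. In that case
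\[
\sup\|h\|\le120\,\Omega A\sqrt n,\qquad\Lip(h)\le360\,\Omega^2A/\sqrt\kappa .
\]

\emph{Step 2: The family is spread.}
Take $J$ distinct points of one colour. The matrix $(e^{-\|u_i-u_j\|^2/2})$ has unit diagonal and other entries at most $\beta/J$, so its spectrum lies in $[1-\beta,1+\beta]$. Hence the joint density of the $J$ vectors $f(u_i)$ is at most $(\frac{1+\beta}{1-\beta})^{Jm/2}\le e^{2\beta Jn}$ times that of independent $\mathcal N(0,\frac{1+\beta}mI_m)$ vectors.

Let $E$ be a subset of the unit sphere of $\R^m$ with normalized measure $|E|>0$. Let $K$ count the indices of a given colour with $v_i\in\{0\}\times E$. Then
\[
\E[K(K-1)\cdots(K-J+1)]\le(e^{2\beta n}N|E|)^J,
\]
and Markov's inequality gives
\[
\PP\bigl(K\ge J+e^{3\beta n}N|E|\bigr)\le e^{-\beta Jn}\le e^{-n}(\beta/3)^n .
\]
Apply this to all colours and all sets $E=\{v:|\ip v{\theta'}|\ge r'\}$, where $\theta'$ ranges over a $\beta$-net of the sphere with at most $(3/\beta)^n$ points and $r'\in\beta\mathbb Z\cap[0,1/\sqrt2]$. With probability tending to $1$, none of these events occurs.

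Now let $\theta\in\R^n$ be a unit vector and $r\in[0,1/\sqrt2]$. Choose a net point $\theta'$ with $|\ip{v_i}\theta|\le|\ip{v_i}{(0,\theta')}|+\beta$ for all $i$. Let $r'$ be the largest grid point not exceeding $\max\{r-\beta,0\}$. Then $1-r'^2\le(1+6\beta)(1-r^2)$, and Lemma~\ref{lem:cap} gives
\[
|E|\le(1-r'^2)^{(m-1)/2}\le e^{3\beta n}\,2^k\,(1-r^2)^{n/2}.
\]
Summing over colours, for large $n$,
\[
\#\{i:|\ip{v_i}\theta|\ge r\}\le e^{\beta n}\Bigl(J+e^{8\beta n}\bigl(2(1-r^2)\bigr)^{n/2}\Bigr)\le e^{\zeta n}\bigl(2(1-r^2)\bigr)^{n/2}.
\]

\emph{Step 3: Property (ii).}
Write $X_0=Z+(0,h(Z'))$, where $Z=(Z',Z'')\sim p_Z$ is independent of $f$. If $\|Z'\|\le2\sqrt k$, let $u=\Omega Z'/\sqrt k$ and let $u_i$ be the nearest net point, so that $\|u-u_i\|\le\beta$. Set $\iota=i$ if, in addition,
\[
\|Z\|\le2\sqrt n,\qquad\|f(u)-f(u_i)\|\le2\beta,\qquad\bigl|\|f(u_i)\|-1\bigr|\le\beta .
\]
In all other cases set $\iota=0$. If $\iota=i\ge1$, then $\|X_0/R-v_i\|\le2/A+3\beta\le\zeta$.

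The event $\iota=i$ confines $Z'$ to a ball of radius $\beta\sqrt k/\Omega$. For every $f$, its probability is therefore at most
\[
(2\pi)^{-k/2}\,\mathrm{vol}\,B(0,\beta\sqrt k/\Omega)\le(\sqrt e\,\beta/\Omega)^k\le2^{-n/2}.
\]
Given $Z$, we have $f(u_i)\sim\mathcal N(0,I_m/m)$ and $f(u)-f(u_i)\sim\mathcal N(0,\tau^2I_m/m)$ with $\tau\le\beta$. By Gaussian concentration, $\PP(\iota=0)\le e^{-2c_1n}$ jointly in $(f,Z)$, for some $c_1=c_1(\zeta)>0$. By Markov's inequality, $\PP(\iota=0\mid f)\le e^{-c_1n}$ with probability tending to $1$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
Apply Lemma~\ref{lem:layer} with $\zeta=\zeta_0/2$, so that $A=20/\zeta_0\ge20$. Let $c\in(0,c_0)$ be small in terms of $\zeta_0$ and $c_1$. Replacing $(q,\delta,T)$ by $(q_\delta,0,T-\delta)$ leaves $\varphi$ unchanged, so we assume $\delta=0$. Since $M_2(q_\delta)\le n+M_2(q)$, condition~\eqref{eq:H} survives this replacement with $2c$ in place of $c$. Let $t_1=\log(1+A^2)$, the time at which $s=1$ in~\eqref{eq:scaling}.

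\emph{Step 1: A well-conditioned flow misses most codewords.}
Suppose that $T\ge t_1$ and $\Lip(\varphi^{-1})\le e^{cn}$. The decoder is
\[
D(y)=R^{-1}\varphi^{-1}\bigl(\varphi^q_{t_1\to T}(a(t_1)Ry)\bigr).
\]
Lemma~\ref{lem:flow}(ii) gives $\Lip(D)\le e^{cn}a(t_1)/\sigma(t_1)=e^{cn}/A<e^{c_0n}$. Consider the index set
\[
I=\bigl\{i:q(B(Rv_i,\zeta_0R))\ge e^{-\zeta_0n}2^{-n/2}\bigr\}.
\]
The family $(v_i)_{i\in I}$ is $\zeta_0$-spread, so Theorem~\ref{thm:code} forces $\#I<e^{-\zeta_0n}2^{n/2}$.

Let $S=\bigcup_{i\notin I}B(Rv_i,\zeta_0R/2)$, and let $S^+$ be its closed $\sqrt n$-neighbourhood. Since $\sqrt n\le\zeta_0R/2$, the set $S^+$ is covered by the balls $B(Rv_i,\zeta_0R)$ with $i\notin I$. From $N\le e^{\zeta_0n/2}2^{n/2}$ and Lemma~\ref{lem:layer}(ii) we obtain
\begin{equation}\label{eq:separate}
q(S^+)\le e^{-\zeta_0n/2},\qquad p_H(\R^n\setminus S)\le e^{-\zeta_0n}+e^{-c_1n}.
\end{equation}

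\emph{Step 2: Part I.}
Let $\varphi$ be $\frac12$-accurate. Then $\|q-\nu_\varphi\|_{L^1}=\|q_T-p_Z\|_{L^1}\le\frac12$, and hence $\|q-p_H\|_{L^1}\le1$. The diffusion contracts $L^1$ distances, so $\|(p_H)_T-p_Z\|_{L^1}\le\frac32$.

This forces $T\ge t_1$. Indeed, $X_0\sim p_H$ satisfies $\|X_0\|\ge R/2$ with probability tending to $1$. On this event, $T<t_1$ would imply
\[
a(T)^2\|X_0\|^2+\sigma(T)^2n\ge n+\frac{A^2/4-1}{1+A^2}\,n\ge1.2\,n .
\]
By Gaussian concentration, the set $\{\|x\|^2\ge1.1n\}$ would then have probability tending to $1$ under $(p_H)_T$, uniformly in $T<t_1$. Its probability under $p_Z$ tends to $0$, which contradicts the bound $\frac32$.

If $\Lip(\varphi^{-1})\le e^{cn}$, Step~1 now applies, and~\eqref{eq:separate} contradicts $\|q-p_H\|_{L^1}\le1$.

\emph{Step 3: Part II.}
Write $a=a(T)$ and $\sigma=\sigma(T)$. Condition~\eqref{eq:H} gives $a^2\le2c$ and $a^2M_2(q)\le2cn$. For small $c$ we have $T\ge t_1$, so~\eqref{eq:separate} holds. By Jensen's inequality,
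\[
\log q_T(z)\ge-\frac n2\log(2\pi\sigma^2)-\frac{\bigl(\|z\|+a\sqrt{M_2(q)}\bigr)^2}{2\sigma^2}.
\]
For $\|z\|\le2\sqrt n$ this yields $\log(p_Z(z)/q_T(z))\le O(\sqrt c)\,n\le\zeta_0n/4$. Therefore
\[
\nu_\varphi(S^+)=p_Z(\varphi(S^+))\le e^{\zeta_0n/4}q(S^+)+\PP(\|Z\|>2\sqrt n)\le e^{-\zeta_0n/4}+e^{-n/2}.
\]
For small $c$ and large $n$, this and~\eqref{eq:separate} give the two bounds involving $S$.

The $L^1$ bound follows by testing on $S$. Data processing gives $D_{\mathrm{KL}}(p_H\|\nu_\varphi)\ge p_H(S)\log(1/\nu_\varphi(S))-\log2\ge cn/2$. Finally, every coupling of $p_H$ and $\nu_\varphi$ moves mass at least $1-2e^{-cn}$ by a distance of at least $\sqrt n$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:upper}}

\begin{proof}
We use \cite[Corollary~3.2 and the proof of Theorem~1.4]{BP}, which in our time scale gives the following. Let $q=e^{-V-H}$ be a density with $\nabla^2V\succeq\alpha I_n$, $0<\alpha\le1$, and $\Lip(H)\le\Lambda$. Then
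\begin{equation}\label{eq:BP}
\frac12\int_0^\infty L_+(t)\,\d t\le-\frac12\log\alpha+\frac{\Lambda^2}{2\alpha}+\frac{2\Lambda}{\sqrt\alpha}.
\end{equation}

Below, $C$ is an absolute constant that may change from line to line. Let $g$ be the density of $\mathcal N(0,2I_n)$, put $\tau=\varepsilon/8$, and take $q=(1-\tau)p_H+\tau g$. Then $\|q-p_H\|_{L^1}\le\varepsilon/4$ and $M_2(q)\le Cn$. The bounds on $h$ give $\|F(x)\|^2\ge\frac34\|x\|^2-Cn$, and hence
\[
\frac{p_H(x)}{g(x)}\le e^{Cn-\|x\|^2/8}.
\]
They also give $\|\nabla\log p_H(x)\|\le C(\sqrt n+\|x\|)$. For $H=-\log(q/g)$ it follows that
\begin{align*}
\|\nabla H(x)\|&=\frac{(1-\tau)p_H(x)}{q(x)}\,\Bigl\|\nabla\log\frac{p_H}g(x)\Bigr\|\\
&\le C\min\bigl\{1,\tau^{-1}e^{Cn-\|x\|^2/8}\bigr\}(\sqrt n+\|x\|)\le C\sqrt{n+\log(1/\varepsilon)} .
\end{align*}
By~\eqref{eq:BP} with $\alpha=\frac12$ and Lemma~\ref{lem:flow}(iii), every $\varphi=\varphi^q_{\delta\to T}$ satisfies $\Lip(\varphi^{-1})\le e^{Cn}\varepsilon^{-C}$.

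It remains to choose $\delta\in(0,1]$ and $T$. The density $q_\delta$ arises from $q$ by a dilation and a Gaussian convolution. Since $\|\nabla\log q(x)\|\le C(\sqrt n+\|x\|)$,
\[
\|q_\delta-q\|_{L^1}\le\frac\delta2\int\bigl|nq+\ip x{\nabla q}\bigr|\,\d x+\sigma(\delta)\sqrt n\int\|\nabla q\|\,\d x\le Cn\sqrt\delta .
\]
Choose $\delta$ so that the right-hand side equals $\varepsilon/4$. Lemma~\ref{lem:flow}(ii) then gives $\Lip(\varphi)\le1/\sigma(\delta)\le Cn/\varepsilon$. Since $q_T\to p_Z$ in $L^1$, we can take $T$ so large that~\eqref{eq:H} holds and
\[
\|q_\delta-\nu_\varphi\|_{L^1}=\|q_T-p_Z\|_{L^1}\le\varepsilon/2 .
\]
By the triangle inequality, $\varphi$ is $\varepsilon$-accurate.
\end{proof}

\section{Auxiliary Results for Section~\ref{sec:main}}\label{app:aux}

The first two lemmas are standard. For the Lipschitz estimates, see for instance~\cite{KM,MS}.

\begin{lemma}\label{lem:flow}
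Let $M_2(q)<\infty$, $0<\delta\le T<\infty$ and $\varphi=\varphi^q_{\delta\to T}$. Then
\begin{itemize}
\item[(i)] $\varphi$ is a diffeomorphism of $\R^n$ with $\varphi_\#q_\delta=q_T$,
\item[(ii)] $\Lip(\varphi)\le\sigma(T)/\sigma(\delta)$,
\item[(iii)] $\Lip(\varphi^{-1})\le\exp\bigl(\frac12\int_\delta^TL_+(t)\,\d t\bigr)$.
\end{itemize}
When $\delta=0$ is admitted, the pushforward identity and (iii) extend to it.
\end{lemma}

\begin{proof}
For $t>0$ the density $q_t$ is smooth and positive. Write $a=a(t)$ and $\sigma=\sigma(t)$. Two applications of Jensen's inequality give
\begin{align*}
\tfrac12\bigl\|\E[Z\mid X_t=x]\bigr\|^2&\le\log\E\bigl[e^{\|Z\|^2/2}\mid X_t=x\bigr]\\
&=-\log\int e^{-\|x-ax_0\|^2/(2\sigma^2)}\,\d q(x_0)\le\frac{\|x\|^2+M_2(q)}{\sigma^2}.
\end{align*}
So the field in~\eqref{eq:flow} is smooth and grows at most linearly, uniformly on $[\delta,T]$, and its flow is global. The Fokker--Planck equation is the continuity equation for this field, which gives (i).

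The Jacobian of the field is $-\frac12(I_n+\nabla^2\log q_t)$, and
\[
\nabla^2\log q_t(x)=\sigma^{-2}\bigl(\mathrm{Cov}(Z\mid X_t=x)-I_n\bigr)\succeq-\sigma^{-2}I_n .
\]
The eigenvalues of the Jacobian therefore lie between $-\frac12L_+(t)$ and $\frac12(\sigma^{-2}-1)=(\log\sigma)'$. Gr\"onwall's inequality gives (ii) and (iii). The last claim follows by taking pointwise limits of the inverse maps.
\end{proof}

\begin{lemma}\label{lem:cap}
Let $\omega$ be uniform on the unit sphere of $\R^m$, $m\ge3$, and let $x\in[0,1]$. Then
\[
m^{-1}x^{(m-1)/2}\le\PP(1-\omega_1^2\le x)\le x^{(m-1)/2}.
\]
\end{lemma}

\begin{proof}
Put $b=(m-1)/2\ge1$. The variable $1-\omega_1^2$ has the $\mathrm{Beta}(b,\frac12)$ law, so the probability equals
\[
x^b\,\frac{\int_0^1u^{b-1}(1-xu)^{-1/2}\,\d u}{\int_0^1u^{b-1}(1-u)^{-1/2}\,\d u}.
\]
The numerator lies between $1/b$ and the denominator, and the denominator is at most $2$.
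\end{proof}

The last lemma bounds the expected number of codewords that owe their depth~\eqref{eq:depth} to a random direction. The bound does not depend on the deterministic part $b$ of the observation, and this is what allows $Q$ to be arbitrary in Theorem~\ref{thm:code}.

\begin{lemma}\label{lem:count}
Let $n\ge5$, let $v_1,\dots,v_N$ be $\zeta$-spread, and let $V\subset\R^n$ be a subspace of dimension $1$ or $2$. Let $b\in V$ and $r>0$, and let $\omega$ be uniform on the unit sphere of $V^\perp$. For $0<\eta\le\frac12$ and $|\alpha|\le\eta^2/2$,
\[
\sum_j\PP\bigl(d_j(b+r\omega)\ge\alpha,\ \ip\omega{v_j}\ge\eta\bigr)\le Cn\,e^{\zeta n-\alpha n},
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Choose a unit vector $\theta\in V$ with $b\in\R\theta$, and put $g_j=2(1-\ip{v_j}\theta^2)\in[0,2]$. By~\eqref{eq:S},
\[
\#\{j:g_j\le g\}\le e^{\zeta n}g^{n/2}\qquad\text{for all }g\ge1 .
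\]
Let $\theta_j\in V^\perp$ be a unit vector parallel to $P_{V^\perp}v_j$. Then $\ip\omega{v_j}^2\le\frac12g_j\ip\omega{\theta_j}^2$.

For the indices with $g_j\le1$ we use only the condition $\ip\omega{v_j}\ge\eta$. By Lemma~\ref{lem:cap}, they contribute at most
\[
e^{\zeta n}(1-\eta^2)^{(n-3)/2}\le Ce^{\zeta n-\alpha n}.
\]

For the other indices we use only the depth. Since $b+r\omega\in\mathrm{span}(\theta,\omega)$, the condition $d_j(b+r\omega)\ge\alpha$ implies $\ip{v_j}\theta^2+\ip{v_j}\omega^2\ge(1+\alpha)^2/2$. Hence
\[
g_j\bigl(1-\ip\omega{\theta_j}^2\bigr)\le2-(1+\alpha)^2\le e^{-2\alpha}.
\]
Let $l\in\{1,\dots,n\}$. By Lemma~\ref{lem:cap}, the indices with $e^{(l-1)/n}<g_j\le e^{l/n}$ contribute at most
\[
e^{\zeta n+l/2}\exp\Bigl(-\frac{n-3}2\Bigl(2\alpha+\frac{l-1}n\Bigr)\Bigr)\le Ce^{\zeta n-\alpha n}.
\]
Summing over $l$ completes the proof.
\end{proof}

\end{document}
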